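# A SHORT PROOF OF THE KUSHNER–GAVIN CONVERGENCE THEOREM, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

Kushner and Gavin studied the minimization of a function observed with noise by successive line searches, each governed by Kesten's rule. Under their hypotheses, we give a short proof that w.p. 1 every finite limit point of the starting points of the searches is stationary. The proof uses nonrandom blocks of coefficients in place of entrance and exit times. Their theorem makes the same assertion for the full sequence of iterates, and an example shows that this assertion is false as stated. We prove it when the sum of the coefficients allotted to a search is bounded, and also when the function is constant on no segment containing a nonstationary point.

*Key words and phrases.* Stochastic approximation, Kesten's rule, Kiefer–Wolfowitz procedure, random search directions.

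## 1. Introduction

Kesten (1958) suggested reducing the gain of a scalar stochastic approximation only when the iterates change direction. Kushner and Gavin (1973) combined this rule with the difference quotients of Kiefer and Wolfowitz (1952) to minimize a function of several variables along a succession of lines. Their theorem allows many stationary points and asks very little of the choice of lines. It asserts that neither the starting points of the line searches nor the intermediate iterates can accumulate at a nonstationary point.

We know of no later proof of this theorem. The multidimensional Kesten rules of Delyon and Juditsky (1993) and Cruz (2011) concern a different recursion, with a single root. The theorem of Bertsekas and Tsitsiklis (2000) allows many stationary points, but it takes prescribed gains and a mean direction of descent at every step. Here one direction, possibly a useless one, is kept for a random number of steps.

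Most of the original proof is spent on excursions. It takes nested neighborhoods of a nonstationary point, defines entrance and exit times, bounds the gain spent on an excursion, estimates the mean decrease of the function over it, and shows that excursions end. None of this is needed below. Over any late block of coefficients with bounded sum, the iterates hardly move. The blocks are nonrandom, so the hypothesis on the directions can simply be summed over a block. Dominated convergence for conditional expectations then finishes the proof.

Several ingredients are borrowed. Counting the steps of small slope, and charging the errors in the descent inequality to those steps, are ideas of Kushner and Gavin; Parts 1 and 2 below prove the versions that we need. The descent inequality is of the type treated by Robbins and Siegmund (1971). Blocks of fixed total gain are familiar from the differential equation method of Ljung (1977) and Kushner and Clark (1978). The dominated convergence theorem, often called Hunt's lemma, is in Blackwell and Dubins (1962). It takes the place of the conditional Borel–Cantelli argument used for noiseless random search (see, e.g., Greenstein and Hallak (2026)).

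The assertion about the starting points is proved in full, without assuming that the iterates are bounded. The assertion about the intermediate iterates, whose proof Kushner and Gavin only indicated, needs a further condition. Section 3 proves it under either of two conditions, one of which holds whenever the number of gain changes per search is bounded. Section 4 shows that it can fail without them.

## 2. Description of the process

Let $f$ be a real function on $R^r$, with gradient $f_x$ and Hessian $f_{xx}$, and put $D_0=\{x: f_x(x)=0\}$. An observation at $x$ is a draw from a distribution with mean $f(x)$ and uniformly bounded variance.

The process consists of *cycles*, a cycle consists of *stages*, and a stage consists of *steps*. Cycle $n$ starts at $X_n$, searches along a random unit vector $d_n$, and has a prescribed number $N_n\ge1$ of stages. Its final point is $X_{n+1}$.

Number the stages $s=1,2,\dots$ consecutively through all cycles. Stage $s$ belongs to a nonrandom cycle $n(s)$ and has nonrandom coefficients $a_s,c_s>0$. Number the steps $k=1,2,\dots$ in the same way, and let $x_k$ be the point from which step $k$ is taken. Thus $a_s,c_s,x_k$ are the $a_i^n,c_i^n,X_i^n$ of Kushner and Gavin, listed in order.

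If step $k$ belongs to stage $s$, put $b_k=a_s$, $e_k=c_s$ and $u_k=d_{n(s)}$. Take observations $Y_k^\pm$ at $x_k\pm e_ku_k$, and set

$$x_{k+1}=x_k-b_kZ_ku_k,\qquad Z_k=\frac{Y_k^+-Y_k^-}{2e_k}=h_k+\xi_k, \tag{2.1}$$

where $h_k=[f(x_k+e_ku_k)-f(x_k-e_ku_k)]/2e_k$. The observations are drawn afresh: given the past, their joint law depends only on the two points of observation.

Step $k$ is *null* if $Z_k=0$. It is a *reversal* if step $k-1$ belongs to the same cycle and $Z_{k-1}Z_k<0$. Kesten's rule is that each stage ends with its first reversal.

Write $P_k$ and $E_k$ for conditioning on everything known just before the observations of step $k$, including $u_k$. Let $\mathscr G_s$ be this information at the first step of stage $s$. Let $\mathscr B_n$ be the information available when $X_n$ has been computed but $d_n$ has not been chosen.

The hypotheses are those of Kushner and Gavin. The coefficients satisfy

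$$\sum a_s=\infty,\qquad \sum\big(a_sc_s+a_s^2/c_s^2\big)<\infty,\qquad a_s\to0,\quad c_s\to0,\quad a_s/c_s^2\to0. \tag{2.2}$$

**(A1)** $f$ is twice continuously differentiable and bounded below, and $\|f_{xx}\|\le K_0$.

**(A2)** There are $\delta,\delta_1>0$ such that $P_k\{Z_k>0\}\ge\delta_1$ and $P_k\{Z_k<0\}\ge\delta_1$ whenever $|h_k|\le\delta$.

**(A3)** There are $\gamma_1,\gamma_2\in(0,1]$ and a continuous function $\nu$ on $R^r-D_0$ such that
$$P\{|d_n'f_x(X_n)|\ge\gamma_1|f_x(X_n)|\mid\mathscr B_n\}\ge\gamma_2$$
whenever $X_n\notin D_0$ and $n\ge\nu(X_n)$. (The original writes $N(f_x(x))$ for $\nu(x)$.)

**(A4)** $E_k\xi_k=0$ and $E_k\xi_k^2\le\sigma^2/e_k^2$ for some constant $\sigma$.

Call step $k$ *flat* if $|h_k|\le\delta$, and *steep* otherwise. A *block* is a finite set of consecutive stages, and its *weight* is the sum of its $a_s$. Its *iterates* are the endpoints of its steps, and its *diameter* is the largest distance between two of them. Let $A_n$ be the weight of cycle $n$.

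## 3. The main theorem

Convergence to $D_0\cup\{\infty\}$ refers to the one point compactification of $R^r$. It means that every finite limit point lies in $D_0$.

**THEOREM.** *Assume* (2.2) *and* (A1)–(A4).

(a) *W.p. 1, either every cycle ends and $X_n\to D_0\cup\{\infty\}$, or some cycle does not end and $|x_k|\to\infty$.*

(b) *The full sequence satisfies $x_k\to D_0\cup\{\infty\}$ w.p. 1 if either of the following also holds:*

(B1) $\sup_nA_n<\infty$ *(as is the case when the $N_n$ are bounded);*

(B2) *every segment of positive length on which $f$ is constant lies in $D_0$.*

**Remarks and outline of proof.** Part 1 bounds the number of flat steps in a stage. Part 2 shows that $\sum b_kh_k^2<\infty$. Part 3 deduces that late blocks of bounded weight have small diameter, and Part 4 proves that $X_n\to D_0\cup\{\infty\}$. Part 5 gives (b).

Part 6 treats a cycle that does not end, a case which the original proof excludes by supposing the iterates bounded. It can occur. Take $f(x)=\sin x$, no noise, $X_1=0$, $c_1=1$, $a_1=2\pi/\sin1$ and $\delta=\frac12$. Then every step is steep and $x_k=-2\pi(k-1)$.

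We use the following classical facts (see Doob (1953)). A supermartingale bounded in $L^1$ converges w.p. 1. For bounded $Y$, $E(Y\mid\mathscr B_n)\to E(Y\mid\mathscr B_\infty)$ w.p. 1. Finally, Lévy's form of the Borel–Cantelli lemma says that adapted events occur infinitely often w.p. 1 on the set where the sum of their conditional probabilities, given the past, diverges.

**PROOF OF THEOREM.**

***Part 1.*** *Let $V_s$ be the number of flat steps in stage $s$ (zero if the stage is not reached). For a constant $\kappa$,*

$$E(V_s\mid\mathscr G_s)\le E(V_s^2\mid\mathscr G_s)\le\kappa. \tag{3.1}$$

Let $k<l$ be successive flat steps of the stage. If step $k$ is not null, neither is step $l-1$. Indeed, either $l-1=k$, or step $l-1$ is steep, in which case $h_{l-1}\ne h_l$ and so $x_{l-1}\ne x_l$.

Now apply (A2) at the $j$th flat step and again at the next one. Given the past at the $j$th, there is probability at least $\delta_1^2$ that it is not null and that the next one either does not exist or is a reversal. In that event $V_s\le j+1$. Hence $P\{V_s>2m\mid\mathscr G_s\}\le(1-\delta_1^2)^m$, which gives (3.1).

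***Part 2.*** By (2.2), there is a nonrandom $n_0$ such that, from cycle $n_0$ on,

$$a_s\le1,\quad c_s\le1,\quad \frac{a_s}{c_s^2}\le\delta^2,\quad K_0\Big(\frac{c_s}{\delta}+a_s+\frac{\sigma^2a_s}{\delta^2c_s^2}\Big)\le\frac12. \tag{3.2}$$

Paths that never reach cycle $n_0$ are left to Part 6. For the others, condition on the event that this cycle is reached with $|X_{n_0}|\le\rho$, where $\rho$ is an arbitrary integer, and discard the earlier cycles. The hypotheses are preserved. Thus in Parts 2–5 we may suppose that $X_1$ is bounded and that (3.2) holds for all $s$. *Then every stage ends w.p. 1, $f(x_k)$ converges w.p. 1, and*

$$E\sum_kb_kh_k^2<\infty,\qquad E\sum_kb_k^2/e_k^2<\infty. \tag{3.3}$$

By (A1), $|h_k-u_k'f_x(x_k)|\le K_0e_k$. Taylor's formula and (A4) therefore give

$$E_kf(x_{k+1})\le f(x_k)-b_kh_k^2+K_0b_k\big(e_k|h_k|+b_kh_k^2+\sigma^2b_k/e_k^2\big).$$

Put $\beta_k=b_ke_k+b_k^2/e_k^2$ at a flat step and $\beta_k=0$ at a steep one. By (3.1) and (2.2), $E\sum\beta_k<\infty$. By (3.2), the last term of the display is at most $\frac12b_kh_k^2$ at a steep step. At a flat step it is at most $K_1\beta_k$, where $K_1=K_0(\delta+\delta^2+\sigma^2)$. Hence

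$$E_kf(x_{k+1})\le f(x_k)-\tfrac12b_kh_k^2+K_1\beta_k. \tag{3.4}$$

Take expectations and sum. Since $f$ is bounded below, the first half of (3.3) follows. So does the second, because $b_k^2/e_k^2\le b_kh_k^2+\beta_k$ by (3.2).

By (3.4), $f(x_k)-K_1\sum_{j<k}\beta_j$ is a supermartingale. It is bounded below by an integrable variable, so $f(x_k)$ converges. Finally, stage $s$ ends because it has finitely many flat steps, and each of its steep steps adds at least $a_s\delta^2$ to $\sum b_kh_k^2$.

***Part 3.*** *W.p. 1, for each $L$, the diameters of the blocks of weight at most $L$ that begin at stage $s$ tend uniformly to zero as $s\to\infty$.*

The two series

$$\sum_kb_k\xi_ku_k,\qquad \sum_sa_s\big[V_s-E(V_s\mid\mathscr G_s)\big]$$

are martingales bounded in $L^2$. For the first use (A4) and (3.3), and for the second use (3.1) and $\sum a_s^2<\infty$. Both converge w.p. 1, so their sums over late stretches of consecutive terms are uniformly small.

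Let $S_s$ be the sum of $b_kh_k^2$ over all steps from stage $s$ on. Then $S_s\to0$. If $W$ is one of the blocks in question, separating its flat and steep steps gives

$$\sum_{k\text{ in }W}b_k\le\sum_{j\in W}a_jV_j+S_s/\delta^2\le\kappa L+o(1).$$

By (2.1) and the Schwarz inequality, the diameter of $W$ is at most

$$\sum_{k\text{ in }W}b_k|h_k|+o(1)\le\big(\kappa L+o(1)\big)^{1/2}S_s^{1/2}+o(1)\to0.$$

***Part 4.*** *If $D$ is compact and disjoint from $D_0$, then w.p. 1, $X_n\in D$ for only finitely many $n$.* Countably many such sets exhaust $R^r-D_0$, so this will give $X_n\to D_0\cup\{\infty\}$.

Let $J_m=1$ if $|d_m'f_x(X_m)|\ge\gamma_1|f_x(X_m)|$, or if $X_m\notin D_0$ and $m<\nu(X_m)$. Otherwise let $J_m=0$. By (A3), $E(J_m\mid\mathscr B_m)\ge\gamma_2$ w.p. 1.

Let $W_n$ be the shortest block of weight at least 1 that begins with the first stage of cycle $n$. Its weight is at most 2. Define

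$$\Gamma_n=I_{\{X_n\in D\}}\sum_{s\in W_n}a_sJ_{n(s)},$$

so that $0\le\Gamma_n\le2$. Since $W_n$ is nonrandom and $n(s)\ge n$ on it,

$$E(\Gamma_n\mid\mathscr B_n)\ge\gamma_2I_{\{X_n\in D\}}. \tag{3.5}$$

We claim that $\Gamma_n\to0$ w.p. 1. Choose a compact neighborhood $D'$ of $D$ on which $|f_x|\ge\eta>0$. Let $n$ be large, with $X_n\in D$. Then $n\ge\max_{D'}\nu$, and by Part 3 all the iterates of $W_n$ lie in $D'$.

Suppose that $s\in W_n$ and $J_m=1$, where $m=n(s)$. The point $X_m$ is an iterate of $W_n$, so $|d_m'f_x(X_m)|\ge\gamma_1\eta$. By Part 3 again, every step $k$ of stage $s$ has

$$|h_k|\ge\gamma_1\eta-K_0|x_k-X_m|-K_0c_s\ge\gamma_1\eta/2.$$

Each stage has at least one step. Therefore $\Gamma_n\le4(\gamma_1\eta)^{-2}\sum_{k\text{ in }W_n}b_kh_k^2$, and the claim follows from (3.3).

For every $m$,

$$\limsup_nE(\Gamma_n\mid\mathscr B_n)\le\lim_nE\big(\sup_{j\ge m}\Gamma_j\mid\mathscr B_n\big)=E\big(\sup_{j\ge m}\Gamma_j\mid\mathscr B_\infty\big).$$

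The right side tends to zero w.p. 1 as $m\to\infty$, by bounded convergence. (This is Hunt's lemma.) By (3.5), $I_{\{X_n\in D\}}\to0$, as required.

***Part 5.*** We prove (b) on the paths where every cycle ends. Under (B1), Part 3 shows that the diameter of cycle $n$ tends to zero. Thus $\{x_k\}$ and $\{X_n\}$ have the same limit points.

Assume (B2), and suppose that $x_{k_j}\to\bar x\notin D_0$, with step $k_j$ in cycle $n_j$. By Part 4, the vectors $X_{n_j}-x_{k_j}$ eventually have length at least some $\varepsilon>0$. Along a subsequence their directions converge to a unit vector $v$.

The iterates pass from $X_{n_j}$ to $x_{k_j}$ along a line, and the step lengths tend to zero by Part 3. So each point $\bar x+tv$, $0\le t\le\varepsilon$, is a limit point of $\{x_k\}$. On this segment $f$ equals $\lim f(x_k)$, contrary to (B2).

***Part 6.*** Return to the original process. It remains to show that *$|x_k|\to\infty$ w.p. 1 on the event that a given stage $s$ begins and never ends.*

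At a steep step of this stage, (A4) and the one-sided Chebyshev inequality give

$$P_k\{|Z_k|\ge\delta/2\}\ge p\equiv\frac{\delta^2}{\delta^2+4\sigma^2/c_s^2}.$$

By Part 1, all but finitely many steps of an endless stage are steep. By Lévy's lemma, infinitely many of them have length at least $a_s\delta/2$. It therefore suffices to show that the motion is eventually monotone. This is immediate if there are no null steps, but a null step can hide a change of direction from Kesten's rule.

Consider the steep steps $k$ of the stage that directly follow a non-null step of the stage. Let $q_k$ be the $P_k$-probability that step $k$ is a reversal. A stage has at most one reversal, so $E\sum q_k\le1$. Let $T_k$ be the event that the first non-null step from $k$ on is opposite to step $k-1$. After a null step the same experiment is repeated, and so

$$P_k(T_k)=q_k/P_k\{Z_k\ne0\}\le q_k/p.$$

Hence only finitely many $T_k$ occur w.p. 1, and the motion is eventually monotone. This completes the proof of (a) and (b). ∎

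## 4. A counterexample for the intermediate iterates

A long cycle can cross a nonstationary region along a line on which $f$ is almost constant. Powell (1973) used this effect to make deterministic coordinate searches cycle. The following construction shows that (A3) does not prevent it.

**PROPOSITION.** *There is a process in $R^3$ satisfying* (2.2) *and* (A1)–(A4), *with $\nu\equiv0$, for which a fixed nonstationary point is a limit point of $\{x_k\}$ with probability at least $\frac12$.*

**PROOF.** Let $\phi$ be smooth, with $\phi(0)=1$ and $\phi(t)=0$ for $|t|\ge1$. Put

$$f(t,y,z)=\tfrac12y^2+\phi(t)\sin z.$$

Then (A1) holds. On the plane $z=0$ we have $f=\frac12y^2$ and $f_x=(0,y,\phi(t))$, so the origin is not stationary.

Let the observation errors be independent standard normal variables. Take $\delta=\sigma=1$, $a_s=(s+s_0)^{-1}$ and $c_s=(s+s_0)^{-1/3}$, with $s_0$ so large that (3.2) holds for all $s$. Then (2.2), (A2) and (A4) hold, and every stage ends by Part 2. The $N_n$ will be chosen below.

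Let $Q=\{(t,y,0):|t|>1,\ y\ne0\}$ and $X_1=(2,1,0)$. Toss a fair coin to choose $d_n$. If it shows tails and $X_n=(t,y,0)\in Q$, aim $d_n$ at the point $(-2\operatorname{sgn}t,0,0)$. In all other cases use the normalized gradient, or a fixed unit vector if the gradient vanishes. Then (A3) holds with $\gamma_1=1$, $\gamma_2=\frac12$ and $\nu\equiv0$.

Suppose that $X_n=(t,y,0)\in Q$. The line of search lies in the plane $z=0$, and on it $f$ is a strictly convex quadratic. Its minimum point $M_n$ is $(t,0,0)$ after heads and $(-2\operatorname{sgn}t,0,0)$ after tails. The noise has a density, so w.p. 1 no iterate of the cycle has $y=0$.

If this search were continued through all the later stages, it would converge to $M_n$ w.p. 1. To see this, condition on $X_n$ and $d_n$, and note that Parts 1–3 use neither (A3) nor the division into cycles. The shortest block of weight at least 1 beginning at stage $s$ contains a step with $h_k^2\le S_s$, and its diameter tends to zero. Since $|h_k|=\lambda|x_k-M_n|$ for a fixed $\lambda>0$, the convergence follows.

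We can therefore choose nonrandom $N_1,N_2,\dots$ in succession, each so large that

$$P\{X_n\in Q,\ |X_{n+1}-M_n|>2^{-n}\}\le2^{-n-1}.$$

With probability at least $\frac12$, none of these events occurs. Then, by induction, $X_n\in Q$ for all $n$: heads leaves $t$ unchanged, and tails gives $|t|\ge\frac32$ with the opposite sign. Moreover, the $y$-coordinate of $X_n$ tends to zero.

Tails occurs infinitely often. On those cycles the segment from $X_n$ to $X_{n+1}$ crosses the plane $t=0$, at points that tend to the origin. The step lengths tend to zero by Part 3, so the origin is a limit point of $\{x_k\}$. ∎

## REFERENCES

[1] BERTSEKAS, D. P. and TSITSIKLIS, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.* **10** 627–642.

[2] BLACKWELL, D. and DUBINS, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* **33** 882–886.

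[3] CRUZ, P. (2011). Almost sure convergence and asymptotical normality of a generalization of Kesten's stochastic approximation algorithm for multidimensional case. arXiv:1105.5231.

[4] DELYON, B. and JUDITSKY, A. (1993). Accelerated stochastic approximation. *SIAM J. Optim.* **3** 868–881.

[5] DOOB, J. L. (1953). *Stochastic Processes.* Wiley, New York.

[6] GREENSTEIN, D. and HALLAK, N. (2026). Achieving directional-stationarity from a single random direction step. arXiv:2605.22045.

[7] KESTEN, H. (1958). Accelerated stochastic approximation. *Ann. Math. Statist.* **29** 41–59.

[8] KIEFER, J. and WOLFOWITZ, J. (1952). Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23** 462–466.

[9] KUSHNER, H. J. and CLARK, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, New York.

[10] KUSHNER, H. J. and GAVIN, T. (1973). Extensions of Kesten's adaptive stochastic approximation method. *Ann. Statist.* **1** 851–861.

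[11] LJUNG, L. (1977). Analysis of recursive stochastic algorithms. *IEEE Trans. Automatic Control* **22** 551–575.

[12] POWELL, M. J. D. (1973). On search directions for minimization algorithms. *Math. Programming* **4** 193–201.

[13] ROBBINS, H. and SIEGMUND, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.) 233–257. Academic Press, New York.
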